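# Truthful Group Recommendations: Axioms, Minimum Cuts, and Random Walks with Vetoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust-based group recommendation depends on whom the members say they trust, and the members have a stake in the outcome. We ask which systems give no member a reason to misreport, assuming that each member wants what the system would recommend to her alone. No system that advises individuals by the random walk and respects unanimity has this property.

Our main result is a classification, for directed networks with nonnegative real weights. We find all truthful systems that satisfy anonymity, independence of irrelevant stuff, a weakened positive response, scale invariance, independence of clones, continuity and consistency. They are indexed by a single increasing function of one variable. When trust among undecided agents is symmetric, all of them take a majority vote over min-cut recommendations. Adding a weak no-groupthink axiom leaves exactly one of them: a random walk whose steps can be vetoed for a fee.

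## 1 Introduction

The axiomatic approach to recommendation systems starts from requirements and looks for the systems that meet them. Andersen et al. [1] applied it to trust networks, in which some agents have an opinion about a product and the others rely on those they trust. Lev and Tennenholtz [8] extended the model to groups that need one joint recommendation, such as friends choosing a restaurant, and proposed a group version of the random walk system.

Moving from individuals to groups changes the agents' incentives. Someone who dines alone gains nothing by misleading her adviser. Someone who dines with friends may be outvoted, and her friends' recommendations depend on her report. By hiding her trust in a friend who disagrees with her, she can appear more certain than she is and pull that friend to her side.

This paper asks which group recommendation systems are immune to such behavior. A small example shows that random walks are not. We then determine all the systems that are, subject to seven further axioms. The group random walk itself meets these seven on networks where everyone can reach an opinionated agent.

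The answer is a nonlinear relative of the random walk. The random walk solves $\sum_j w_{ij}(r_j-r_i)=0$, so a neighbor's pull grows with the gap between the two opinions. A truthful system must instead use the sums $\sum_j w_{ij}\varphi(z_j-z_i)$, where $\varphi$ is bounded and opinionated agents sit at $\pm\infty$. The function $\varphi$ is the same for all edges of all networks, and it is the designer's only freedom. The axioms mention no such function. We obtain it by showing that cycles of trust form an ordered group under concatenation.

After the model and the axioms, we give the impossibility result and then the classification. We finish with its consequences for symmetric networks and with an axiom that singles out one system.

## 2 Related Work

The model is that of [8], which does not consider incentives. For individuals, Andersen et al. [1] characterize the random walk, and also study a min-cut system on undirected graphs and a no-groupthink axiom. Their incentive analysis concerns malicious agents who try to sway the advice given to others. Here the difficulty comes from undecided members, whose goals are themselves determined by the network. Our proof derives from truthfulness that an agent can adopt her recommendation as a vote without affecting anyone. This property is closely related to the consistency studied by Rozenfeld and Tennenholtz [11]. Our impossibility result is in the spirit of those known for interdependent values [2].

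The inequalities defining our systems come from equilibrium selection. They have the form of the threshold conditions for global games, due to Frankel, Morris and Pauzner [4] and Basteck, Daniëls and Heinemann [3], applied to a network coordination game. There, $(1+\varphi)/2$ is the distribution function of the difference between two players' noise terms. Our min-cut corollary parallels the noise-independent selection of potential maximizers in [4].

The main contribution here is the converse: the axioms force this form on all directed networks, with no noise model assumed. Harsanyi and Selten [6] axiomatize risk dominance in $2\times2$ games. Morris, Oyama and Takahashi [10] characterize the profiles of a given binary-action game that some noise distribution selects. We know of no earlier axiomatization of the family obtained here.

## 3 Preliminaries and Model Definitions

We use real weights in place of the parallel edges of [8].

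**Definition 1.** A **voting network** $G$ has a finite node set $N$, disjoint sets $V_+,V_-\subseteq N$ of voters, and nonvoters $U=N\setminus(V_+\cup V_-)$. Each $i\in U$ has a **list** of real weights $w_{ij}\ge0$, $j\in N$, with $w_{ii}=0$. There is an edge $(i,j)$ when $w_{ij}>0$. Voters have no outgoing edges. A node's **report** is its vote or its list. The **bias** of $i\in U$ is
$$h_i=\sum_{j\in V_+}w_{ij}-\sum_{j\in V_-}w_{ij}.$$
The **mirror** of $G$ is obtained by exchanging $V_+$ and $V_-$.

**Definition 2.** A **group recommendation system** assigns $R_G(C)\in\{+,0,-\}$ to every network $G$ and nonempty $C\subseteq N$. We identify these values with $1,0,-1$ and write $R_G(i)$ for the **individual recommendation** $R_G(\{i\})$. A voter's individual recommendation is her vote. An agent is **tied** if $R_G(i)=0$.

**Definition 3.** Start a walk at $i$, following edges with probability proportional to their weights. The **random walk value** $r_i$ is the probability of reaching $V_+$ minus that of reaching $V_-$. The **group random walk** [8] recommends $\operatorname{sgn}\sum_{i\in C}\operatorname{sgn}r_i$.

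**Definition 4.** A **ring** is a network whose nonvoters are $1,\dots,n$, with $n\ge2$. Each nonvoter $k$ has bias in $(-1,1)$, gives weight $1$ to $k+1$ (modulo $n$), and gives no weight to other nonvoters.

## 4 The Axioms and their Motivation

### 4.1 The Basic Axioms

The first four axioms are adapted from [1, 8].

**Axiom 1 (Anonymity).** *Names do not matter.* Isomorphisms of networks preserve recommendations, and mirroring negates them.

**Axiom 2 (Independence of irrelevant stuff, IIS).** *Only those who can be heard matter.* Deleting nodes that are unreachable from $C$ does not change $R_G(C)$.

**Axiom 3 (Positive response).** *New support breaks ties.* Let $i$ be a nonvoter.

- (a) If $R_G(i)\ge0$ and every nonvoter adds some positive weight to a $+$ voter, then $i$ is recommended $+$.
- (b) If $G$ is a ring, $R_G(i)\geq0$, and $i$ alone adds positive weight to a $+$ voter, then $i$ is recommended $+$.
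- (c) If $i$ adds equal weights to a $+$ voter and a $-$ voter, her own recommendation does not change.

In [8], a single new edge is required to break any tie. We ask this only of rings, and return to the difference in Section 8.

**Axiom 4 (Scale invariance).** *Weights have no units.* Multiplying a list by a positive number changes no recommendation.

### 4.2 Coherence Axioms

**Axiom 5 (Independence of clones).** *Identical advisers are interchangeable.* Suppose $x$ and $y$ have the same vote, or the same list. If a third agent moves weight from $y$ to $x$, no individual recommendation changes.

**Axiom 6 (Continuity).** *Definite advice survives small errors.* If $R_G(i)\ne0$, then $i$ has the same recommendation in every network with the same nodes, the same votes and sufficiently close weights.

**Axiom 7 (Consistency).** *Agreement is preserved by merging.*

- (a) If $A,B$ are disjoint groups and $R_G(A)R_G(B)\ge0$, then $R_G(A\cup B)=\operatorname{sgn}(R_G(A)+R_G(B))$.
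- (b) Fix all reports except that of $i$. If each of two lists gives $i$ the recommendation $+$, so does their sum.

Part (a) strengthens the internal consistency of [8] to the usual form from voting theory [13]. Part (b) applies the same idea to two circles of advisers.

The group random walk meets Axioms 1–7 on networks in which every nonvoter can reach a voter. Indeed, $r_i$ has the sign of $\sum_jw_{ij}q_j$, where $q$ is the random walk value after emptying the list of $i$. This gives 3(b), 3(c) and 7(b). Adding weight to $+$ voters lowers no value, which gives 3(a). Clones have equal values, and the remaining axioms are immediate.

### 4.3 The Incentive Axiom

We take the system at its word: what it recommends to an agent alone is what she wants for her group. A tied agent is indifferent.

**Axiom 8 (Truthfulness).** *Misreporting does not pay.* If $i\in C$ and $G'$ differs from $G$ only in the report of $i$, then
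$$R_G(i)\,\bigl(R_{G'}(C)-R_G(C)\bigr)\le0 .$$

An agent may change her list, invent a vote, or hide or reverse a vote.

## 5 An Impossibility Result

**Theorem 1.** *No truthful system both recommends $\operatorname{sgn}r_i$ to every individual $i$ and follows the members of a group whenever their individual recommendations are all $+$ or all $-$.*

*Proof.* Let $a$ give weight $10$ to $b$ and weight $6$ to a $+$ voter. Let $b$ give weight $10$ to $a$ and weight $5$ to a $-$ voter. Then $r_a=2/7$ and $r_b=-1/7$.

If $a$ hides her edge to $b$, the values become $1$ and $1/3$, so the group $\{a,b\}$ gets $+$. Truthfulness for $a$ forces $R_G(\{a,b\})=+$. If instead $b$ hides her edge to $a$, the values become $-1/4$ and $-1$. Truthfulness for $b$ forces $R_G(\{a,b\})=-$. ∎

The theorem covers the group random walk, as well as the variant that sums the values $r_i$ themselves. To obtain truthfulness we must change the individual recommendations.

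## 6 The Recommendation Systems that Work

A **gauge** is an odd, continuous, strictly increasing function $\psi:(-1,1)\to\mathbb R$. Its range is $(-T,T)$ for some $0<T\le\infty$. Let $\varphi$ be its inverse, extended by $\varphi=1$ on $[T,\infty]$ and $\varphi=-1$ on $[-\infty,-T]$.

The **support** of $z:U\to[-\infty,\infty)$ is the set where $z$ is finite. For $i$ in the support, put
$$F_i(z)=h_i+\sum_{j\in U}w_{ij}\,\varphi(z_j-z_i).$$

**Definition 5.** A **$+$ certificate** is a $z$ with $F_i(z)>0$ throughout its support. A **$-$ certificate** is a $+$ certificate of the mirror. A certificate **covers** the agents in its support. The system $R^\psi$ recommends $+$ to a nonvoter covered by a $+$ certificate, $-$ to one covered by a $-$ certificate, and $0$ to other nonvoters. For groups,
$$R^\psi_G(C)=\operatorname{sgn}\sum_{i\in C}R^\psi_G(i).$$

One may read $z_i$ as a level of enthusiasm. Each agent is pulled up by friends above her and down by friends below her, with a bound on each pull. In a certificate, every covered agent is pulled up on balance.

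**Theorem 2.** *A system on networks with nonnegative real weights satisfies Axioms 1–8 if and only if it equals $R^\psi$ for some gauge $\psi$. The gauge is unique up to a positive factor. Moreover, under $R^\psi$, no coalition of agents who share a nonzero individual recommendation can move any group's recommendation in that direction by jointly misreporting.*

*Proof.* Every statement below has a mirrored version, which we use freely.

### Part 1: The systems satisfy the axioms

**Step 1: $R^\psi$ is well defined.**

Suppose a $+$ certificate $z$ and a $-$ certificate $z'$ cover a common agent. Among such agents, choose $i$ maximizing $z_i+z'_i$. For every $j\in U$,
$$\varphi(z_j-z_i)+\varphi(z'_j-z'_i)\le0 .$$
If both certificates cover $j$, this holds because the arguments have a nonpositive sum. Otherwise one term is $-1$. Adding the two certificate inequalities at $i$ cancels the bias and gives a contradiction.

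We also record that adding a constant to a $+$ certificate gives another. So does taking the pointwise maximum of two, since $F_i$ is nondecreasing in $z_j$ for $j\ne i$.

**Step 2: A limit formula.**

We use a vanishing-discount argument, familiar from stochastic games and monotone homogeneous maps [5, 9]. On $\mathbb R^U$ the map $F$ is bounded and continuous. By Brouwer's theorem, for each $\delta>0$ there is $z^\delta$ with
$$\delta z^\delta=F(z^\delta).\tag{1}$$
Let $t$ be a limit of the bounded vectors $\delta z^\delta$ along a sequence $\delta\to0$. We claim that
$$R^\psi_G(i)=\operatorname{sgn}t_i.\tag{2}$$

Fix $\varepsilon\ge0$ and let $S=\{j:t_j>-\varepsilon\}$. If $i\in S$ and $j\in U\setminus S$, then $z^\delta_j-z^\delta_i\to-\infty$. Thus, after resetting $z^\delta$ to $-\infty$ outside $S$, we still have $F_i\to t_i>-\varepsilon$ for $i\in S$. So a $+$ certificate covers $S$ once every bias is raised by at least $\varepsilon$. The mirrored statement holds because $-z^\delta$ solves (1) in the mirror.

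Taking $\varepsilon=0$ proves (2) when $t_i\ne0$. If $t_i=0$, then $i$ is covered by a $+$ certificate after any strict increase of all biases. A $-$ certificate covering $i$ would survive a small increase, contradicting Step 1. Symmetrically, no $+$ certificate covers $i$. This proves (2), and also Axiom 3(a).

**Step 3: Rings.**

Consider a ring with biases $a_1,\dots,a_n$. A $+$ certificate covering $k$ must cover $k+1$, since $a_k<1$. Its inequalities then read $z_k-z_{k+1}<\psi(a_k)$ for all $k$. These are solvable exactly when $\sum_k\psi(a_k)>0$. Hence every nonvoter of the ring is recommended
$$\operatorname{sgn}\sum_k\psi(a_k).\tag{3}$$
This gives Axiom 3(b) for small additions. Larger additions preserve the resulting certificate.

**Step 4: The rest of Axioms 1–7.**

Axioms 1, 3(c), 4 and 7(a) follow from the definition. Axiom 6 holds because the inequalities are strict. For IIS, a certificate can be restricted to the nodes reachable from $C$, and extended from them by $-\infty$.

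For 7(b), shift certificates for the two lists so that both vanish at $i$, and take their maximum. It satisfies the inequality at $i$ for both lists, hence for their sum. It satisfies the other agents' inequalities as in Step 1.

Axiom 5 is clear for voters. If nonvoters $x,y$ have the same list, there is no edge between them. Replacing $z_x$ and $z_y$ by their maximum therefore preserves a certificate, and the resulting inequalities are unaffected by moving weight between $x$ and $y$. The same argument applies to the reverse move.

**Step 5: Truthfulness.**

Let $H$ be $G$ with $i$ turned into a $+$ voter. We claim that
$$R^\psi_G(j)\le R^\psi_H(j)\ \text{ for all } j,\qquad\text{with equality if }R^\psi_G(i)=+.\tag{4}$$

In $H$, agent $i$ makes the largest possible contribution to the inequalities of a $+$ certificate, and the smallest possible contribution to those of a $-$ certificate. So $+$ certificates of $G$ restrict to $H$. Likewise $-$ certificates of $H$ extend to $G$, with value $-\infty$ at $i$ if she is a nonvoter. This gives the inequality.

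For equality we may assume that $i$ is a nonvoter, covered by a $+$ certificate $z$ of $G$. No $-$ certificate of $G$ covers $i$, so each is also a $-$ certificate of $H$. Now let $z'$ be a $+$ certificate of $H$. Put $z'_i=-\infty$ and $z''=\max(z+K,z')$. For large $K$, we have $z''=z+K$ on the support of $z$, so the inequalities of $G$ hold there. For any other covered $j$,
$$F^G_j(z'')\ge F^H_j(z')-w_{ji}\bigl(1-\varphi(z_i+K-z'_j)\bigr),$$
which is positive for large $K$. This proves (4).

Turn the members of a coalition recommended $+$ into $+$ voters, one at a time. By (4), no individual recommendation changes, and no other joint report gives anyone a higher one. Majority is monotone, so the coalition statement and Axiom 8 follow.

### Part 2: The axioms force the system

Let $R$ satisfy Axioms 1–8.

**Step 1: Freezing an agent.**

Suppose $G,G'$ differ only in the report of $i$, and $R_G(i)=R_{G'}(i)\neq0$. We claim that
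$$R_G(j)=R_{G'}(j)\quad\text{for all }j.\tag{5}$$

Say the common recommendation is $+$. Add an isolated $-$ voter $v$ to both networks, as IIS permits. Truthfulness, applied in both directions, shows that a group containing $i$ gets the same recommendation under all reports for which $i$ is recommended $+$. One such report is a $+$ vote. Under that report $\{i,v\}$ gets $0$, by IIS and anonymity. So $\{i,v\}$ gets $0$ in both $G$ and $G'$. For $j\notin\{i,v\}$, Axiom 7(a) now gives
$$R_G(j)=R_G(\{i,v,j\})=R_{G'}(\{i,v,j\})=R_{G'}(j).$$

In particular, we may **freeze** an untied agent, replacing her report by a vote for her recommendation. This changes no individual recommendation, nor that of any group containing her.

Freezing both members shows that a pair with opposite recommendations gets $0$. Partition any group into such pairs and singletons, no two of the singletons being opposite. Axiom 7(a) yields
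$$R_G(C)=\operatorname{sgn}\sum_{i\in C}R_G(i).\tag{6}$$
From now on we consider only individual recommendations.

**Step 2: Working with biases.**

Let $G_\varepsilon$ be $G$ with a new $-$ voter to whom each nonvoter gives weight $\varepsilon>0$. By Axiom 3(a), each agent is tied in $G_\varepsilon$ for at most one $\varepsilon$. By 3(a) and continuity, $R_G(j)=+$ if and only if $R_{G_\varepsilon}(j)=+$ for all small $\varepsilon$.

Let $G'$ arise from $G$ by the operation in 3(c) at $i$. For all small $\varepsilon$, agent $i$ has the same nonzero recommendation in $G_\varepsilon$ and $G'_\varepsilon$. By (5), all individual recommendations agree in these networks. So the same agents get $+$ in $G$ and $G'$, and symmetrically the same agents get $-$.

By Axiom 5 and IIS, we can also merge all voters of the same sign. It follows that the nonvoters' recommendations depend only on their biases and the weights among them. We describe lists by these data from now on. Four facts will be used.

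**(M)** *Raising biases lowers no recommendation.* If $j$ gets $+$, first lower all biases slightly, using continuity. Then raise them all strictly to their targets, using 3(a). So raising preserves $+$. Symmetrically, lowering preserves $-$, and the two statements give (M).

**(L)** *If nobody is tied, then $R_G(i)=\operatorname{sgn}\sum_jw_{ij}R_G(j)$ for each nonvoter $i$.* Freeze everyone else. A lone nonvoter gets $0$ at bias zero by anonymity, and hence gets the sign of her bias by 3(a).

**(D)** *If $h_i>\sum_{j\in U}w_{ij}$, then $i$ gets $+$.* Apply (L) to a tie-free $G_\varepsilon$ in which the inequality persists, and then use (M).

**(F)** *Suppose $h_i>-1$ and the only nonvoter trusted by $i$ is $j$, with weight $1$. If $j$ gets $+$, so does $i$.* Freeze $j$ and apply (D).

**Step 3: Concatenating tied rings.**

By (F), all nonvoters of a ring get the same recommendation. Denote it by $s(W)$, where the word $W=(a_1,\dots,a_n)$ lists the biases. By anonymity, $s$ is invariant under rotation and changes sign when all letters are negated. In particular, $s(a,-a)=0$ and $s(0,\dots,0)=0$. We prove that
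$$s(A)=s(B)=0\quad\Longrightarrow\quad s(AB)=0.\tag{7}$$

With the other reports fixed, call a list *good* for an agent if it gives her $+$. Call it *nearly good* if every strict increase of its bias makes it good. Good lists are nearly good by (M). By IIS and 3(b), a list is nearly good if it makes the agent a member of a ring with $s\ge0$. We also have:

**(S)** *A sum of nearly good lists is nearly good, and it is good if one summand is good.*

For the first assertion, divide the added bias among the summands and apply 7(b). For the second, continuity lets us take a little bias from the good summand and divide it among the others.

Now assume $s(A)=s(B)=0$, and take two agents $x,y$. For each $W\in\{A,B\}$ and $p\in\{x,y\}$, build a directed path of $|W|-1$ new agents leading to $p$. Its edges have weight $1$, and its biases are the letters of $W$ after the first. We build four paths even if $A=B$. Let $L_{W,p}$ be the list that gives weight $1$ to the start of this path and has the first letter of $W$ as its bias. Let $M$ be the sum of the four lists.

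*If both $x$ and $y$ report $M$, then $x$ does not get $+$.* They are clones, so we may redirect to $x$ the two paths leading to $y$. Each of the four lists would now put $x$ in a tied ring. By the mirror of (S), any decrease of her bias from that of $M$ gives her $-$. By continuity, she does not get $+$.

Suppose, however, that
$$s(AA),\ s(AB),\ s(BB)\ \text{ are all nonnegative, and at least one is }+.\tag{8}$$
Return to the original paths. Let $x$ report $L_{W,y}$ with its bias raised by $\eta\ge0$, small enough to keep that bias below $1$. Consider the four lists for $y$. A list $L_{W',y}$ puts her in the tied ring $W'$. A list $L_{W',x}$ puts her in the ring $W'W$, with one letter raised by $\eta$. All four are nearly good. Moreover, one is good if $\eta>0$, or if $s(W'W)=+$ for some $W'$. In either case $M$ is good for $y$ by (S), and then $x$ gets $+$ by repeated use of (F).

So fix the report $M$ for $y$. Both lists $L_{W,y}$ are nearly good for $x$, and by (8) one of them is good. Both lists $L_{W,x}$ put her in tied rings, and are nearly good. By (S), $M$ is good for $x$. This contradiction shows that (8) is impossible, as is its mirror.

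Taking $B=A$ gives $s(AA)=0$, and likewise $s(BB)=0$. Then either nonzero value of $s(AB)$ would give (8) or its mirror. This proves (7).

**Step 4: Constructing the gauge.**

First we strengthen (7) to
$$s(A)s(B)\ge0\quad\Longrightarrow\quad s(AB)=\operatorname{sgn}(s(A)+s(B)).\tag{9}$$
A word with $s=+$ can be lowered to a tied word. To do so, move it along a segment to a constant word $(-c,\dots,-c)$ below all its letters, with $0<c<1$. This last word has $s=-$ by 3(a), so continuity gives a tie on the way. If $s(A),s(B)\geq 0$, lower the positive words among them to ties, apply (7), and raise the letters back using 3(b) and (M). Together with the mirrored argument, this proves (9).

Extend $s$ to words of length $0$ and $1$ by $s(W)=s(W00)$. By rotation and (9), inserting $00$ anywhere in a longer word does not change $s$. Hence $s(AB)=s(A00B00)$ always, and (9) holds for all words. Consequently, inserting or deleting a letter $0$ or a pair $(a,-a)$ never changes $s$.

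Thus $s$ is a function on the free group generated by the letters in $(0,1)$, where $-a$ denotes the inverse of $a$ and $0$ the identity. Rotation invariance makes it invariant under conjugation. Applying (9) to $gg^{-1}$ gives $s(g^{-1})=-s(g)$. So $\{s=0\}$ is a normal subgroup, and by (9), $s$ is constant on its cosets. The quotient $\Gamma$ is a linearly ordered group whose positive elements are those with $s=+$. Its order is invariant under multiplication on both sides.

Write $[a]$ for the class of a letter and $e$ for the identity. Since $s(b,-a)=+$ for $b>a$, the map $a\mapsto[a]$ is strictly increasing.

Let $\gamma>e$ be represented by $W$, and let $b\in(-1,1)$. Continuity at the positive word $(W,b,-b)$ gives a neighborhood of $b$ in which all $b',b''$ satisfy
$$[b']<\gamma\,[b''].\tag{10}$$
Hence the set of $b$ such that $[b]<\gamma^m$ for some $m\ge1$ is both open and closed in $(-1,1)$. It contains $0$, so it is the whole interval. Every element of $\Gamma$ is a product of letters, and therefore lies below a power of $\gamma$. That is, $\Gamma$ is Archimedean.

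Hölder's theorem [7] states that every Archimedean linearly ordered group is order-isomorphic to a subgroup of $(\mathbb R,+)$. Let $\psi(a)$ be the image of $[a]$. Then $\psi$ is odd and strictly increasing. The image of $\Gamma$ is an uncountable subgroup, so it has arbitrarily small positive elements, and (10) shows that $\psi$ is continuous. Thus $\psi$ is a gauge, and $R$ is given by (3) on every ring.

**Step 5: From rings to all networks.**

Let $z$ be a $+$ certificate of $G$ for this gauge, with support $S$. We show that $R$ recommends $+$ to every member of $S$. Call a list for $i\in S$ an *atom* if it is of one of two types:

1. Its bias exceeds its total weight on nonvoters.
2. It trusts exactly one nonvoter $j$, with weight $1$, where $j\in S$, and its bias $a\in(-1,1)$ satisfies $\psi(a)>z_i-z_j$.

After possibly lowering its bias, the list of each $i\in S$ is a positive combination of atoms. If $i$ trusts no nonvoter, her list is already of type 1. Otherwise, the certificate says that
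$$h_i>\sum_{j\in U}w_{ij}\,\varphi(z_i-z_j).$$
For each trusted nonvoter $j$, choose $a_j$ slightly above $\varphi(z_i-z_j)$. Do this so that $\sum_jw_{ij}a_j\le h_i$, and so that $a_j<1$ whenever $\varphi(z_i-z_j)<1$. The list with bias $a_j$ and unit weight on $j$ is of type 1 if $\varphi(z_i-z_j)=1$, and of type 2 otherwise. Combine these lists with coefficients $w_{ij}$.

By (M), it is enough to treat networks in which every member of $S$ reports a positive combination of atoms. We use induction on the number of members whose combination has more than one term.

If there are none, scale each of these lists to an atom. From any member of $S$, follow the edges between nonvoters. We reach either an agent of type 1, who gets $+$ by (D), or a ring of agents of type 2. Around such a ring the differences $z_i-z_j$ sum to zero, so $\sum\psi(a)>0$. Its members get $+$ by IIS and Step 4. In both cases (F) carries the recommendation back to the starting agent.

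Otherwise, pick an agent $i$ whose combination has several terms. Replacing her list by any one term gives a network in which all of $S$ gets $+$, by induction. By 7(b), $i$ gets $+$ with her full list. By (5), so does the rest of $S$.

Thus $R_G(i)=R^\psi_G(i)$ whenever the latter is nonzero. If it is zero, arbitrarily small changes to all biases make it either sign, since $R^\psi$ satisfies 3(a). Continuity of $R$ then gives $R_G(i)=0$. By (6), $R=R^\psi$.

Finally, by (3) the system determines the sign of $m\psi(a)-n\psi(1/2)$ for all $a$ and all positive integers $m,n$. Since $\psi$ is odd, this determines $\psi(a)/\psi(1/2)$. ∎

**Example.** After scaling, the network of Theorem 1 is a ring with biases $0.6$ and $-0.5$. Every $R^\psi$ recommends $+$ to both agents, so their conflict disappears. Three agents suffice to distinguish gauges. The ring $(0.9,-0.5,-0.5)$ gets $-$ under $\psi(a)=a$. It gets $+$ under $\psi(a)=\log\frac{1+a}{1-a}$, because $19>3\cdot3$.

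## 7 Minimum Cuts and Vetoes

The choice of gauge is irrelevant when trust is mutual. Suppose $w_{ij}=w_{ji}$ for all $i,j\in U$, and write $w(X,Y)=\sum_{i\in X,j\in Y}w_{ij}$. A **minimum cut** is a set $X\subseteq U$ minimizing
$$w(X,U\setminus X)+w(X,V_-)+w(U\setminus X,V_+).$$

**Corollary 3.** *Let $R$ satisfy Axioms 1–8 on all networks, and let $G$ have symmetric weights among its nonvoters. A nonvoter gets $+$ exactly when she lies in every minimum cut, and $-$ exactly when she lies in none.*

*Proof.* By Theorem 2, $R=R^\psi$. Let $S$ be the support of a $+$ certificate and $X$ a minimum cut. Suppose $D=S\setminus X$ is nonempty, and sum the certificate inequalities over $D$. The terms within $D$ cancel, since $\varphi$ is odd. We obtain
$$\sum_{i\in D}h_i+w(D,X)-w\bigl(D,U\setminus(X\cup D)\bigr)>0.$$
The left side is the decrease in cost from adding $D$ to $X$, a contradiction. So $S\subseteq X$.

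Conversely, if $R_G(i)\le0$, then $i$ gets $-$ in $G_\varepsilon$. By the mirrored argument she lies in no minimum cut of $G_\varepsilon$. For small $\varepsilon$, these are also minimum cuts of $G$. The statement about $-$ follows by mirroring. ∎

To choose among the gauges, we use the no-groupthink idea of [1], restricted to rings.

**Axiom 9 (No groupthink in rings).** *A ring needs outside support.* If the nonvoters of a ring all get $+$, they give more total weight to $+$ voters than to $-$ voters.

**Definition 6.** Choose $c>0$ with $c\sum_{j\in U}w_{ij}\le1$ for all $i\in U$. The **veto walk** is the following zero-sum game between an advocate and a critic. A token sits on a nonvoter $i$. In each round the advocate receives $ch_i$, and a move to each $j\in U$ is proposed with probability $cw_{ij}$. With the remaining probability the token stays. The advocate may cancel a proposed move by paying the critic $1$. If she does not, the critic may cancel it by paying her $1$. Otherwise the token moves.

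The **veto walk system** recommends to a nonvoter the sign of the advocate's long-run average value when the token starts there. It advises groups by majority, as in (6).

**Theorem 4.** *The veto walk system is the only system satisfying Axioms 1–9. If the random walk values of all nonvoters are positive, or all are negative, it agrees with the group random walk on every group.*

*Proof.* By (3), the linear gauge satisfies Axiom 9. Conversely, Axiom 9 and its mirror imply that $\sum_k\psi(a_k)=0$ whenever $\sum_k a_k=0$. So $\psi(a+b)=\psi(a)+\psi(b)$ whenever $a,b,a+b\in(-1,1)$. By continuity, $\psi$ is linear. Theorem 2 therefore leaves exactly one system, with $\varphi(x)=\max\{-1,\min\{x,1\}\}$.

For this $\varphi$,
$$\max\{z_i-1,\min\{z_j,z_i+1\}\}=z_i+\varphi(z_j-z_i).$$
Thus one round of the game, with continuation values $z$, has value $z+cF(z)$. The value $y$ for discount factor $\beta=1/(1+c\delta)$ satisfies Shapley's equation [12], which here reads $y=\beta y+cF(\beta y)$. So $z^\delta=\beta y$ solves (1), and $(1-\beta)y=c\delta z^\delta$. In a finite stochastic game of perfect information, $(1-\beta)y$ converges to the long-run average value as $\beta\to1$ [9]. By (2), the sign of that value is $R^\psi_G(i)$, for any admissible $c$.

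Now suppose $r_i>0$ for all $i\in U$. Every nonvoter can then reach a voter, so the expected number $\tau_i$ of random walk steps from $i$ to a voter is finite. Let $m_i>0$ be the total weight of her list, and $d_i$ its weight on voters. The one-step equations for $r$ and $\tau$ are
$$h_i+\sum_{j\in U}w_{ij}(r_j-r_i)=d_ir_i,\qquad \sum_{j\in U}w_{ij}(\tau_j-\tau_i)=d_i\tau_i-m_i .$$
For small $\varepsilon>0$, all coordinates of $z=r-\varepsilon\tau$ lie in $(0,1)$, so $\varphi$ is the identity on their differences. Hence $F_i(z)=d_iz_i+\varepsilon m_i>0$, and every nonvoter gets $+$. Both systems advise groups by majority, so they agree. The negative case is the mirror. ∎

## 8 Discussion and Conclusions

Within Axioms 1–7, truthfulness determines a great deal. Groups must decide by majority, individual advice is fixed by its values on rings, and those values are fixed by one function. Minimum cuts emerge on symmetric networks although no axiom mentions optimization.

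Two limitations should be kept in mind. First, an agent's interest is measured by the system's own advice to her. By (L), in a network without individual ties, this is also the weighted majority of the advice given to those she trusts. Theorem 1 shows what happens if one insists on random walk advice instead.

Second, the systems are cautious about ties. Let an agent give weight $2$ to someone with an empty list and weight $1$ to a $+$ voter. She is recommended $0$, since an arbitrarily small change in her friend's list would move her either way. A little more weight on the $+$ voter does not help, so Axiom 3(b) cannot be extended to all networks while the other axioms are kept. Individual ties are nevertheless exceptional. For fixed weights among nonvoters, Axioms 3(a) and 6 confine them to a closed set of bias vectors of measure zero.

We have not shown that the axioms are independent. Also, the uniqueness proof uses real weights, although the systems remain truthful on multigraphs. Classifying truthful systems on multigraphs alone, or without continuity, is left open.
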